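# The Size of Conic Quadratic Tests for Higher-degree Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Post (2017) test Stochastic Dominance (SD) optimality of degree $N\le4$ on $T$ outcome levels with $O(T)$ linear and conic quadratic constraints. We determine how far this approach extends. For fixed $N\ge5$, the normalized utility vectors can be described to accuracy $\varepsilon$ with $T\log^{\gamma}(1/\varepsilon)$ three-dimensional conic quadratic constraints, up to powers of $\log\log(1/\varepsilon)$. The exponent is $\gamma=1$ for $N=5,6$, $\gamma=3/2$ for $N=7,8$ and $\gamma=2$ for every $N\ge9$. We prove that each exponent is optimal, even with arbitrary auxiliary variables. The constructions apply to any outcome levels. The lower bounds apply to $T\ge4N$ equally spaced levels and sufficiently small $\varepsilon\le T^{-2N}$. The same results hold for the marginal utility vectors in SD efficiency tests of degree $N+1$.

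**Keywords:** Stochastic Dominance, Conic Quadratic Programming, Extended Formulations, Lower Bounds, Nonnegative Polynomials.

## 1 Introduction

A test for Stochastic Dominance (SD) optimality or efficiency searches a class of utility functions for one that rationalizes a given choice ([Fish74], [Post03], [PK13]). To run the search on a solver, one must describe the class by finitely many constraints.

[FP17] give exact linear and quadratic descriptions up to degree four for optimality and degree five for efficiency. Beyond those degrees, they obtain only necessary conditions. We ask how large a system of the same kind must be if it is to have error at most $\varepsilon$. Table I gives the answer, with $L=\log(1/\varepsilon)$.

**Table I** Least number of conic quadratic constraints per outcome level

| Optimality | Efficiency | From earlier methods | Optimal rate |
|---|---|---|---|
| $N\le4$ | $N\le5$ | $O(1)$, exact | $1$ |
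| $N=5,6$ | $N=6,7$ | $O(L)$ | $L$ |
| $N=7,8$ | $N=8,9$ | $O(L^2)$ | $L^{3/2}$ |
| $N\ge9$ | $N\ge10$ | $O(L^3), O(L^4),\dots$ | $L^2$ |

The last two optimal rates hold up to powers of $\log L$. The degree is fixed, and the lower bounds assume equally spaced levels and small $\varepsilon$, as specified in Theorem 1.

The closest earlier lower bounds concern exact descriptions. [Faw19] and [AHPSZ17] show that the nonnegative univariate quartics have no exact conic quadratic description, and [Ave19] and [Sau20] extend this to larger cones. These proofs use the pattern of exact zeros in a slack matrix, which approximation destroys. Lower bounds for approximations with small semidefinite blocks, such as [SP21], let the dimension grow. Here the degree is fixed and the accuracy grows.

The closest earlier constructions are those of [BN01], who approximate a quadratic cone by $\Theta(L)$ linear inequalities, and [BFMP15], who treat polynomials of higher degree by tensor products. Keeping one quadratic factor exact in such a product gives the third column of Table I for the higher degrees. Its exponent increases without bound.

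Our contribution consists of the three lower bounds and the constructions for $N\ge7$. In particular, the fractional exponent $3/2$ is the true cost of degrees seven and eight.

The proofs of the lemmas and propositions are in Appendix A. Appendix B states the optimization problem that attains the upper bounds.

## 2 Preliminaries

We scale the outcome levels to $0=z_1<\dots<z_T=1$. Let $\mathcal U_N$ be the set of $u\in\mathcal C^N[0,1]$ with $(-1)^{q+1}u^{(q)}\ge0$ for $q=1,\dots,N$. Put $d=N-1$. Logarithms have base two. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the degree.

Let $V_N$ be the closure of
$$\{(u(z_1),\dots,u(z_T)):\ u\in\mathcal U_N,\ u(0)=-1,\ u(1)=0\}.$$
Taylor's formula at $1$, with integral remainder, shows that $V_N$ is the convex hull of the vectors
$$\pi_q=-\big((1-z_t)^q\big)_t,\quad 1\le q\le d,\qquad w_s=-\big((1-z_t/s)_+^d\big)_t,\quad z_2\le s\le1. \tag{1}$$

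**Definition 1 (System).** A *system of size $m$* consists of linear equations and $m$ constraints $M_i(w,\xi)\succeq0$, where each $M_i$ is a symmetric $2\times2$ matrix that is affine in $w\in\mathbb R^T$ and in auxiliary variables $\xi$. It *describes* the set $W$ of those $w$ for which some $\xi$ is feasible.

A linear inequality has size one, and so does each quadratic constraint of [FP17]. A convex quadratic constraint of rank $r$ has size $O(r)$ ([BN01]). Equations and auxiliary variables are not counted.

**Definition 2 (Accuracy).** A system is *$\varepsilon$-accurate* for a set $V$ if $W$ and $V$ are at Hausdorff distance at most $\varepsilon$ in the maximum norm.

This definition measures the error of the test. For prospects with probability vectors $p_1,\dots,p_M$, let
$$\theta(W)=\inf_{w\in W}\max_{j\ne i}\langle p_j-p_i,w\rangle. \tag{2}$$
Admitting limits of utility functions, prospect $i$ is optimal if and only if $\theta(V_N)\le0$. An $\varepsilon$-accurate system gives $\theta$ to within $2\varepsilon$.

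Conversely, a system with $w_T=0$ that gives $\theta$ to within $\varepsilon$ for all pairs of prospects is $\varepsilon$-accurate. Indeed, any $y$ with $\|y\|_1\le1$ agrees outside coordinate $T$ with a difference of probability vectors. The support functions of $W$ and $V_N$ therefore differ by at most $\varepsilon$ at $y$.

## 3 Local analysis

Between two neighboring outcome levels, $w_s$ is a polynomial of degree $d$ in $1/s$. The local problem is thus to certify that polynomials of degree $d$ are nonnegative. The essential cases are the squares of
$$Q_a(t)=\prod_{l=1}^k(t-a_l),\qquad a\in[0,1]^k,\quad 2k\le d.$$

**Definition 3 (Dictionary).** A *dictionary of size $m$* is a list of maps $A_1,\dots,A_m$ from $[0,1]$ to the positive semidefinite $2\times2$ matrices. It *certifies* $f$ if $f(t)=\sum_i\langle A_i(t),B_i\rangle$ for all $t$, for some constant matrices $B_i\succeq0$.

The maps need not be continuous.

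**Lemma 1 (Local necessary conditions).** *Let $n$ be sufficiently large. Suppose that, for every $a\in[0,1]^k$, a dictionary certifies a function that is uniformly within $2^{-20n}$ of $Q_a^2$. Then its size is at least*
$$cn\quad(k=2),\qquad cn^{3/2}/\log^5n\quad(k=3),\qquad cn^2/\log^7n\quad(k=4).$$

**Lemma 2 (Local sufficient conditions).** *For fixed $k$ and $n\ge2$, some dictionary certifies $Q_a^2+2^{-n}$ for all $a\in[0,1]^k$ and has size at most*
$$Cn\quad(k\le2),\qquad Cn^{3/2}\log^Cn\quad(k=3),\qquad Cn^2\log^Cn\quad(k\ge4).$$

## 4 Global analysis

Let $N\ge5$ and $k=\lfloor d/2\rfloor$. In this section, $V$ is either $V_N$ or $\operatorname{conv}(V_N\cup\{\pi_0\})$, where $\pi_0=-(1,\dots,1)$. The first proposition shows that a system cannot save much by sharing constraints between subintervals.

**Proposition 1 (Global necessary conditions).** *Let the $T\ge4N$ outcome levels be equally spaced, and let $\varepsilon\le\min(\varepsilon_0,T^{-2N})$ for a suitable $\varepsilon_0=\varepsilon_0(N)>0$. Suppose that $V$ has an $\varepsilon$-accurate system of size $m\le TL^2$. Then some dictionary of size at most $C(m+1)/T$ meets the hypothesis of Lemma 1, with $\min(k,4)$ roots and $n=\lfloor L/60\rfloor$.*

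**Proposition 2 (Global sufficient conditions).** *Suppose that a dictionary of size $m$ certifies $Q_a^2+2^{-n}$ for all $a\in[0,1]^k\cup[0,1]^{k-1}$. Then, for any outcome levels, $V$ has a $C2^{-n}$-accurate system of size $O(Tm)$ with $W\supseteq V$.*

## 5 SD optimality conditions

Set $\gamma_5=\gamma_6=1$, $\gamma_7=\gamma_8=3/2$ and $\gamma_N=2$ for $N\ge9$. Part (a) below follows from Lemma 2 and Proposition 2, and part (b) from Lemma 1 and Proposition 1.

**Theorem 1 (SD optimality).** *Fix $N\ge5$. Let $0<\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$.*

*(a) For any $T$ outcome levels, $V_N$ has an $\varepsilon$-accurate system with $W\supseteq V_N$ and size at most*
$$C\,T\,L^{\gamma_N}(\log L)^C.$$

*(b) For $T\ge4N$ equally spaced levels and $\varepsilon\le\min(\varepsilon_0(N),T^{-2N})$, every $\varepsilon$-accurate system for $V_N$ has size at least*
$$c\,T\,L^{\gamma_N}/(\log L)^7.$$

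*For $N=5,6$, both bounds hold without the powers of $\log L$.*

Because $W\supseteq V_N$, the test in (a) never rejects an optimal prospect.

## 6 SD efficiency conditions

An efficiency test uses marginal utilities at the outcomes of the evaluated portfolio. Let $E_{N+1}$ be the closure of
$$\{(u'(z_1),\dots,u'(z_T)):\ u\in\mathcal U_{N+1},\ u'(0)=1\}.$$
The functions $-u'$, for $u\in\mathcal U_{N+1}$, are exactly the nonpositive members of $\mathcal U_N$. Hence $-E_{N+1}=\operatorname{conv}(V_N\cup\{\pi_0\})$, and Section 4 applies.

**Theorem 2 (SD efficiency).** *Theorem 1 holds, under the same assumptions, with $E_{N+1}$ in place of $V_N$.*

## 7 Illustration ($N=7$)

This section explains the exponent $3/2$ informally. The polynomial to be certified is $(t-a)^2(t-a')^2(t-b)^2$, where $a,a'$ are the closest pair of roots. One conic constraint can supply one squared factor exactly. The other two factors must be handled through the first $L$ binary digits of $t$.

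Group the digits into windows of length $x$. In one window, $a$ separates from $a'$. In another, both separate from $b$. About $x$ hash functions suffice to distinguish the roots in any two given windows.

Computing these hashes digit by digit costs about $Lx$ constraints. Combining two windows costs about $x$ constraints, and there are $(L/x)^2$ pairs of windows. The total is
$$Lx+L^2/x,$$
which is smallest at $x=\sqrt L$.

The lower bound finds the same trade-off in an arbitrary dictionary of size $m$. At a typical scale, only about $m/L$ members escape the effect of a root near $t$. A second root, placed $x\approx m/L$ digits further away, can be matched to $t$ on all of them. About $mx/L$ members survive both roots. If $mx/L\ll L$, a third root eliminates those as well. Thus $m^2$ must be at least about $L^3$.

## 8 Discussion

The costs in Table I come from the restriction to quadratic cones. With semidefinite blocks of order $\lfloor d/2\rfloor+1$, the classical description of nonnegative polynomials gives exact systems with $O(T)$ blocks ([Nes00]).

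Three limitations should be noted. First, the lower bounds concern descriptions of the utility class that depend on the outcome levels but not on the probabilities, as in [FP17]. They do not cover algorithms that generate constraints for a particular data set. Second, they assume that $\varepsilon$ is small relative to the spacing, so coarse tolerances on dense grids may be cheaper. Third, the constructions are asymptotic and have large constants. The exact powers of $\log L$ for $N\ge7$ remain open.

## Appendix A: Formal proofs

Symbols introduced in a proof are local to it, and $n$ is sufficiently large throughout.

### Proof of Lemma 1

**Step 1: Normal form.** Identify a *word* $s\in\{0,1\}^n$ with the point $\sum_is_i4^{-i}$. Let $s\wedge s'$ be the length of the common prefix. Then $|s-s'|\le4^{-s\wedge s'}/3$, and $|s-s'|\ge4^{-s\wedge s'}/6$ if $s\ne s'$. We use only words as points and as roots.

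Split all matrices into rank-one parts. The certified functions become
$$f_a(s)=\sum_{i=1}^m\langle u_i(a),v_i(s)\rangle^2,\qquad u_i,v_i\in\mathbb R^2,$$
where $m$ is four times the size of the dictionary.

For each term $i$, choose among the $v_i(s)$ a basis of their span with maximal volume. In these coordinates, the entries of $v_i(s)$ are at most $1$ in absolute value, and those of $u_i(a)$ at most $2$. Write $v_i(s)$ in one of the *forms* $g(s)(1,\varphi(s))$ or $g(s)(\varphi(s),1)$, with $|g|,|\varphi|\le1$. We suppress the index $i$. On words of a given form,
$$\langle u,v(s)\rangle=g(s)\,\ell(\varphi(s)),$$
where $\ell$ is affine with coefficients at most $2$ in absolute value.

**Step 2: The case $k=2$.** Cut $[0,1]$ at $2^{-n},2^{-2n},\dots,2^{-10n}$. Classify words by recording, for every term, the form and the interval containing $|g|$. Take $b_1$ in a largest class. Classify the other words of that class by the intervals containing $|\varphi(s)-\varphi(b_1)|/2$. If $m\le cn$ for a small $c$, two distinct words $t,b_2$ fall in the same class.

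Use the roots $b_1,b_2$. Every term satisfies $|\langle u,v(b_l)\rangle|\le2^{-10n}$. Either $|g(t)|\le2^{-10n}$, or $|g(t)\ell(\varphi(b_l))|\le2^{-9n}$ for $l=1,2$. Also,
$$|\varphi(t)-\varphi(b_1)|\le\max\{2^{1-10n},\,2^n|\varphi(b_2)-\varphi(b_1)|\}.$$
In every case $|\langle u,v(t)\rangle|\le3\cdot2^{-8n}$, so $f(t)\le9m2^{-16n}$. This contradicts $Q(t)^2\ge6^{-4}2^{-8n}$.

**Step 3: Types and labels.** Now let $k\in\{3,4\}$ and $m\le n^2$. For a given term, the *type* of a word consists of its form and $\lfloor\log|g|\rfloor$, with all values $|g|<2^{-10n}$ merged. There are $O(n)$ types. Write $\mathcal T$ for the set of words with the type of $t$.

If $t$ is not a root, some term has $\langle u,v(t)\rangle^2\ge Q_a(t)^2/(2m)$. We say that this term *serves* $t$. It has $|g(t)|\ge2^{-9n}$, and it obeys $|\langle u,v(s)\rangle|\le|Q_a(s)|+2^{-10n}$ for all $s$. After rescaling, its affine function has slope at most $2^{9n}$ in absolute value, and
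$$\ell(\varphi(t))=1,\qquad|\ell(\varphi(s))|\le n^24^{e(s)}\ \ (s\in\mathcal T),\qquad e(s)=\sum_l(t\wedge a_l-s\wedge a_l). \tag{3}$$

All roots below satisfy $t\wedge a_l\le n/5+\kappa$, where $\kappa=\lceil\log n\rceil$. A root $r$ then has $e(r)\le-n/6$. Hence
$$|\ell(\varphi(r))|\le1/20\quad\text{for every root }r\in\mathcal T. \tag{4}$$

Given a *witness* $w\in\mathcal T$, let $\rho$ be the power of two with $\rho\le|\varphi(t)-\varphi(w)|<2\rho$. The *label* of $(t,w)$ consists of the type of $t$, the number $\rho$, and $\lfloor2\varphi(t)/\rho\rfloor\bmod8$. If $|\varphi(t)-\varphi(w)|<2^{-10n}$, the label is the type alone. There are $O(n^2)$ labels.

*Claim A. Suppose that $(t,w)$ and $(b,w')$ have the same label. Then no affine $\ell$ with absolute slope at most $2^{9n}$ has $\ell(\varphi(t))=1$ and $|\ell(\varphi(w))|,|\ell(\varphi(b))|\le1/20$.*

The slope bound excludes $|\varphi(t)-\varphi(w)|<2^{-10n}$. Otherwise $|\varphi(t)-\varphi(b)|$ is below $\rho/2$ or above $7\rho/2$, so $|\varphi(b)-\varphi(w)|\ge\rho/2$. The absolute slope is then at most $1/(5\rho)$, which gives $1\le1/20+2/5$, a contradiction.

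**Step 4: A maximal inequality.** Fix integers $x\ge3\kappa$ and $0\le o<x$. Put $n_j=o+jx$ for $0\le j\le H=\lfloor n/x\rfloor-1$. The *cell* $I_j(a)$ is the set of words that share the first $n_j$ digits of $a$. For a probability measure $\mu$ on words and a set $S$, let $S^*(a)=\max_j\mu(S\mid I_j(a))$.

Let $S_1,\dots,S_M$ be disjoint, with $M\le n^2$, and let $a\sim\mu$. Then
$$\mathbb E\sum_qS_q^*\le C\log n. \tag{5}$$
If all $S_q$ lie in a set $\mathcal T$, then, except with probability $n^{-20}$,
$$\sum_qS_q^*\le C\log^2n\cdot\mathcal T^*+n^{-18}. \tag{6}$$

Doob's inequality gives $\mathbb P(S_q^*\ge z)\le\mu(S_q)/z$. Hence $\mathbb ES_q^*\le1/M+\mu(S_q)\ln M$, which proves (5). This argument works for any nested sequence of partitions.

For (6), we use the standard stopping argument for increasing processes ([Gar73]). Let $A_h=\sum_q\max_{j\le h}\mu(S_q\mid I_j)$ and $A_{-1}=0$. Applying (5) within a cell gives $\mathbb E[A_H-A_{h-1}\mid I_h]\le C\log n$. Stop when $A_h$ first exceeds $2Cz\log n$, and use Markov's inequality. By induction, $\mathbb P(A_H>2Cz\log n)\le2^{-z}$ for integers $z\ge0$.

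Apply this to the process $A_h$ of the measure $\mu(\cdot\mid\mathcal T)$, with $z=40\kappa$. Consider the cells $I_h$ on which $A_h$ exceeds the threshold and $\mu(\mathcal T\mid I_h)\ge n^{-20}$. Summing over the maximal such cells shows that their union has $\mu$-measure at most $n^{20}n^{-40}$. Outside this union, the levels with $\mu(\mathcal T\mid I_h)\ge n^{-20}$ contribute at most the first term of (6). The other levels contribute at most $Mn^{-20}$.

**Step 5: Critical pairs are rare.** Fix a term. For a type class $\mathcal T$ that meets $I_0(a)$, let $D(a)$ be the largest $h\le H$ with $\mathcal T\cap I_h(a)\ne\emptyset$. Let $F(a)$ be the value of $\varphi$ at the first word of this intersection.

A *$\mu$-pair at level $j$* is obtained by drawing $a\sim\mu$ and then $t\sim\mu(\cdot\mid I_j(a))$. Its law is symmetric in $t$ and $a$. With $\mathcal T$ the class of $t$, put $Y=D(a)-j$ and $\rho=|\varphi(t)-F(a)|$. Let $K=4^x$. The pair is *critical* if $Y<20$, or if $\rho>0$ and the following three conditions hold:

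1. $|\varphi(s)-F(a)|\le\rho K^{6(j-h+1)}$ for $s\in\mathcal T\cap I_h(a)$ and $h\le j$.
2. $|\varphi(s)-F(a)|\le\rho/4$ for $s\in\mathcal T\cap I_{j+3}(a)$.
3. $\mu\big(\{a':|F(a')-F(a)|\le\rho K^{4-Y}\}\mid I_{j+1}(a)\big)\ge n^{-3}$.

*Claim B. For every $\mu$, $\ \sum_j\mathbb P(\text{the $\mu$-pair at level $j$ is critical})=O(\log^4n)$.*

Fix $a$ and $\mathcal T$. We bound the sum over $j$ of the conditional measure of the critical $t\in\mathcal T$. The case $Y<20$ contributes at most $20\,\mathcal T^*(a)$.

For $Y\ge20$, let $y$ be the power of two with $y\le Y/20<2y$, and let $j_0=y\lfloor j/y\rfloor$. Since $D(a)-41y<j_0\le D(a)$, only $O(\log n)$ pairs $(y,j_0)$ can occur. Fix one and set
$$R=\operatorname{diam}\varphi(\mathcal T\cap I_{j_0}(a)),\qquad\omega=RK^{-8y}.$$
For a critical pair, condition 1 gives $\rho\le R\le2\rho K^{6y}$. Therefore
$$\rho K^{4-Y}\le\omega\le\rho/32.$$

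Call an integer $\beta$ *listed* in a cell $I\subseteq I_{j_0}(a)$ if $\mu(\lfloor F/\omega\rfloor=\beta\mid I)\ge n^{-3}/3$. For each such $I$ and $\beta$, define
$$S_q=\{s\in\mathcal T\cap I:\ 2^q\omega\le|\varphi(s)-\beta\omega|<2^{q+1}\omega\},\qquad q\ge0.$$
Only $O(n)$ of these sets are nonempty, because $|\varphi(s)-\beta\omega|\le R+\omega$.

Apply (6) to these sets under $\mu(\cdot\mid I)$. A cell lists at most $3n^3$ integers. Take a union bound over $\mathcal T$, $y$, $j_0$, the level of $I$ and the listed integers. Except with probability $n^{-10}$, inequality (6) then holds for all these choices with $a\in I$. The exceptional $a$ contribute $O(1)$ to the claim.

Let $h\ge j_0$ be the first level at which $I_h(a)$ lists an integer $\beta$ within one of $\lfloor F(a)/\omega\rfloor$. Fix such a $\beta$. These choices do not depend on $t$ or $j$. Condition 3 implies $h\le j+1$. The single level $j=h-1$ contributes at most $\mathcal T^*(a)$.

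Suppose $j\ge h$. Since $|F(a)-\beta\omega|\le2\omega\le\rho/16$, the word $t$ lies in one of the sets $S_q$ for $I_h(a)$ and $\beta$. Every $s$ in that set has $|\varphi(s)-F(a)|>13\rho/32$. By condition 2, $S_q$ meets $I_j(a)$ but misses $I_{j+3}(a)$. For given $q$, this allows at most three values of $j$.

By (6), the levels $j\ge h$ therefore contribute $O(\log^2n)\,\mathcal T^*(a)+3n^{-18}$. Sum over $(y,j_0)$ and $\mathcal T$, and apply (5). This proves Claim B.

**Step 6: Few terms survive two near roots.** Assume $x\le\sqrt n$. Draw $j$ uniformly from the *admissible* indices, those with $n/10\le jx\le n/6$. There are at least $n/(20x)$ of them.

Call $(t,a_1,a_2)$ *well placed* if $n_j\le t\wedge a_1\le n_j+\kappa$ and

- for $k=4$, also $n_j\le t\wedge a_2\le n_j+\kappa$;
- for $k=3$, $n_{j-1}\le t\wedge a_2<n_j$.

Call a root $b$ *far* if $t\wedge b<n/20$. A term *survives* $(t,a_1,a_2)$ if some affine $\ell$ with $\ell(\varphi(t))=1$ satisfies
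$$\begin{aligned}|\ell(\varphi(s))|&\le K^{4(j-h)+1}&&\text{for }s\in\mathcal T\cap I_h(t),\ h\le j,\\|\ell(\varphi(s))|&\le K^{j-h+1}&&\text{for }s\in\mathcal T\cap I_h(a_l),\ h\ge j,\ l=1,2.\end{aligned} \tag{7}$$

If the triple is well placed and the other roots are far, every serving term survives. Indeed, $e(s)\le4(j-h)x+2\kappa$ in the first line, $e(s)\le(j-h)x+2\kappa$ in the second, and $n^24^{2\kappa}\le K$. When $k=3$ and $s\in I_h(a_2)$, the second estimate uses $s\wedge a_1=t\wedge a_2$.

Put $j_1=j$. Put $j_2=j$ if $k=4$, and $j_2=j-1$ if $k=3$. Our random triples will have the following property for each $l=1,2$, after conditioning on data that are independent of $j$ and may depend on $l$:

(P) For some measure $\mu_l$, the pair $(t,a_l)$ is a $\mu_l$-pair at level $j_l$. Given $j$, $t$, the other root and $I_{j_l+1}(a_l)$, the law of $a_l$ is $\mu_l(\cdot\mid I_{j_l+1}(a_l))$.

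*Claim C. Under (P), each term survives with probability $O(x\log^4n/n)$.*

Suppose the term survives. Let $a=a_l$ be the root with the smaller $D$, and let $\bar a$ be the other root. Define $Y$ and $\rho$ for $(t,a)$ at level $j_l$. If $Y<20$, this pair is critical.

Otherwise (7) gives $|\ell(F(a))|,|\ell(F(\bar a))|\le K^{2-Y}$. Thus $\rho>0$, and $\ell$ has absolute slope at least $1/(2\rho)$. Conditions 1 and 2 now follow from (7), and
$$|F(a)-F(\bar a)|\le4\rho K^{2-Y}.$$

Let $J_Y$ be the interval with center $F(\bar a)$ and radius $8|\varphi(t)-F(\bar a)|K^{2-Y}$. It contains $F(a)$ and has length at most $\rho K^{4-Y}$. So either condition 3 holds, or $F(a)\in J_Y$ although $\mu_l(F\in J_Y\mid I_{j_l+1}(a))<n^{-3}$.

For each value of $Y$, the interval $J_Y$ is determined by $t$ and $\bar a$. By (P), the second alternative has total probability at most $2n\cdot n^{-3}$. Claim B, averaged over $j$, bounds the probability of a critical pair. This proves Claim C.

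**Step 7: The case $k=4$.** Suppose $m\le n^2/\log^7n$. Take $x=3\kappa$ and $o=0$. Draw $t$ uniformly, and draw $a_1,a_2$ independently and uniformly from $I_j(t)$. Property (P) holds, and the triple is well placed with probability tending to one.

By Claim C and Markov's inequality, we can fix $j$ so that at least half of all words $t$ have a well-placed triple with $O(n/\log^2n)$ surviving terms. Fix one such triple for each of these words.

Classify the words by their set of surviving terms and their types in those terms. There are $2^{O(n/\log n)}$ classes. Choose $b_1$ in a largest class, and discard the at most $2^{19n/20}$ words for which $b_1$ is not far.

Classify the rest of this class by the labels of $(t,b_1)$ in the surviving terms. Some class still has $2^{n-O(n/\log n)}$ words, so it contains $t,b_2$ with $t\wedge b_2<n/20$.

Take as roots $b_1,b_2$ and the words $a_1,a_2$ attached to $t$. Some term serves $t$, and that term survives. Its function $\ell$ contradicts (4) and Claim A.

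**Step 8: The case $k=3$.** Suppose $m\le n^{3/2}/\log^5n$, and take $x=\lceil\sqrt n/\log n\rceil$. Draw $o$ and $t$ independently and uniformly. For every admissible $j$, independently draw $a^{(j)}$ uniformly from $I_j(t)$.

Let $U_j$ be the set of terms for which no $s\in\mathcal T$ has $s\wedge a^{(j)}\ge n_j+3\kappa$. For a fixed word $a$ and class $\mathcal T$, there are at most $3\kappa$ lengths $p$ such that $\mathcal T$ contains a word sharing the first $p$ digits of $a$, but none sharing the first $p+3\kappa$. Each $p$ equals $n_j$ for at most one pair $(o,j)$. Applying (5) with single-digit levels gives
$$\mathbb E\sum_j|U_j|=O(m\log^2n/x).$$

Let $Z$ record all the sets $U_j$, together with the types of $t$ in their terms. Each entry takes $O(\log n)$ bits. Given $o$, the entropy of $Z$ is therefore $O(n/\log n)$.

Let $\mu$ be the law of $t$ given $(o,Z)$. Now draw $j$, put $a_1=a^{(j)}$, and draw $a_2$ afresh from $\mu(\cdot\mid I_{j-1}(t))$. Almost surely, $a_2$ has the type of $t$ in every term of $U_j$.

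Property (P) holds for $a_2$, given $(o,Z)$, with $\mu_2=\mu$. It holds for $a_1$, given $o$, with $\mu_1$ uniform. The reason is that $Z$, and hence $a_2$, depends on $a_1$ only through its first $n_j+3\kappa\le n_{j+1}$ digits.

We next show that $a_2\notin I_j(t)$ with probability tending to one. Consider the $x$ digits of $t$ between positions $n_{j-1}$ and $n_j$. By the chain rule, their entropy given $o$, $Z$ and the earlier digits averages $x-O(x/\log n)$ over admissible $j$. A law on $2^x$ points with an atom of mass $\pi$ has entropy at most $1+(1-\pi)x$. The expected largest atom thus tends to zero, and it bounds $\mathbb P(a_2\in I_j(t))$.

As in Step 7, we can now fix $o$ and $j$, and assign to at least half of all words $t$ a well-placed outcome with $O(n/\log^2n)$ surviving terms.

For each term, choose a witness $w\in\mathcal T$. If the term is in $U_j$, take $w=a_2$. Otherwise take $w$ with $w\wedge a_1\ge n_j+3\kappa$. For any far third root, a serving term has $|\ell(\varphi(w))|\le1/20$. This follows from (4) in the first case, and from (3) with $e(w)\le-2\kappa$ in the second.

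Classify the words by their surviving terms and the labels of $(t,w)$ in those terms. There are $2^{O(n/\log n)}$ classes, so one contains $t,b$ with $t\wedge b<n/20$. For the roots $a_1,a_2,b$, the term that serves $t$ contradicts (4) and Claim A. $\square$

### Proof of Lemma 2

Write $f\preceq g$ if $g-f$ is certified by the dictionary under construction. A nonnegative function $\psi$ counts as a *scalar* member. The member
$$\psi\otimes f:=\psi\cdot(1,f)^\top(1,f)$$
certifies $\psi\cdot(\alpha+\beta f)^2$ for all constants $\alpha,\beta$. The notation $\tilde O$ hides powers of $\log n$. It suffices to achieve the additive error $O(2^{-n})$.

We use the Bernstein basis $\binom ri y^i(1-y)^{r-i}$ of bounded degree $r$, which is nonnegative and sums to one. The Bernstein coefficients of a product of affine factors are averages of products of their endpoint values. We include the Bernstein basis in $t$ in the dictionary.

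**Step 1: At most two roots.** The case $k\le1$ is immediate. For $k=2$, we use the reflections of [BN01] and [BFMP15]. Let $y_0=t$ and $y_{j+1}=|y_j-2^{-j-1}|$. Define $\alpha_j$ in the same way from $a_1$. Then
$$(y_j-\alpha_j)^2-(y_{j+1}-\alpha_{j+1})^2$$
is a nonnegative combination of the positive and negative parts of $y_j-2^{-j-1}$. Also, $(y_n-\alpha_n)^2+2\cdot4^{-n}$ is a nonnegative combination of $y_n^2$, $2^{-n}-y_n$ and $1$.

So $O(n)$ scalar members $\psi$ certify $(t-a_1)^2+2\cdot4^{-n}$. Use the members $\psi\otimes t$ and the relation $(t-a_2)^2\preceq1$.

**Step 2: Cells and states.** Let $k\ge3$. Moving the roots by $O(2^{-n})$ changes the Bernstein coefficients by $O(2^{-n})$. We may therefore assume that the roots are at least $2^{-n}$ apart. We also substitute $(t+\varsigma)/2$ for $t$, with $\varsigma\in\{0,\frac13,\frac23\}$, and transform the roots likewise. This triples the dictionary and lets us work on $[0,1)$.

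Steps 2 to 4 apply to $p=Q_a^2$ for any fixed number $k\ge1$ of roots. Let $t_j$ be the $j$th binary digit of $t$, and put $[t]_j=\lfloor2^jt\rfloor$ and $y_j=2^jt-[t]_j$. A *cell* of level $j$ is a half-open dyadic interval of length $2^{-j}$. For such a cell $J$, let $t^J$ be its point with the same $y_j$ as $t$.

A cell is *active* if its distance to some root is less than its length. Each level has at most $3k$ active cells, and ancestors of active cells are active. Put
$$P(J)=\prod_l\sup_{t\in J}|t-a_l|^2.$$
The Bernstein coefficients of $p$ on $J$ are at most $P(J)$ in absolute value. On an inactive cell of level $j$, they are at least $4^{-k}P(J)\ge4^{-kj}$.

Fix $x\ge\log n$ and a terminal level $e\le2n$. **Assume that the roots lie within $2^{x-e}$ of each other.**

*Checkpoints.* Let $\nu(c)$ be the largest power of two dividing $c$. For each pair of distinct roots $a,b$, form the chain
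$$c_0=\lceil\log(1/|a-b|)\rceil+2,\qquad c_{s+1}=c_s+\nu(c_s).$$
This is the index sequence of [Fen94]. Its elements up to $e$ are the *checkpoints*. The values $\nu(c_s)$ at least double at each step, so there are $O(\log n)$ checkpoints, and $c_s-c_0<\nu(c_s)$.

A checkpoint $c$ is *live* at level $j$ if $c\le j\le c+8k\nu(c)$. Only $O(\log n)$ integers can be live at a given level. For given roots, only $O(1)$ checkpoints are. Indeed, if $c_s$ is live and $c_{s+1}\le j$, then $\nu(c_s)\le j-c_0<(8k+1)\nu(c_s)$.

*Hashes.* We use linear hashing over $\mathbb F_2$ ([CW79]), padding digit strings with zeros. The indices of two active cells of a level $c\le e$ differ by less than $2^{x+3}$. Their digit strings therefore differ, modulo two, by a run of ones followed by at most $x+3$ arbitrary bits. There are $2^{O(x)}$ such vectors.

A random linear map with a suitable range of size $O(\log n)$ is nonzero on $O(\log n)$ given nonzero vectors with probability at least $1/2$. By a union bound, there is a fixed family $\Omega$ of $O(x\log n)$ maps with the following property. For any roots satisfying the assumption, some $h\in\Omega$ distinguishes the active cells at every checkpoint. We may also require $h$ to be nonzero on one further nonzero vector of the above shape. Fix such an $h$.

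*States.* The *state* $\sigma_j(t)$ consists of:

- the last $D$ of the first $j$ digits, for a large constant $D$;
- the hash of the first $j$ digits;
- the hash of the first $c$ digits, for each checkpoint $c$ that is live at $j$.

The state $\sigma_j$ is a function of $(\sigma_{j-1},t_j)$.

Include in the dictionary the indicator of each value of $(\sigma_{j-1},t_j)$, multiplied by each Bernstein polynomial in $y_j$. Do this for all $j$, all $h\in\Omega$ and all possible sets of $O(1)$ live checkpoints. This gives $\tilde O(nx)$ scalar members, which do not depend on the roots. They certify, in particular, every pointwise inequality between functions of $(\sigma_{j-1},t_j)$.

**Step 3: Separation.** *If $J$ is active and another cell $J'$ of its level has the same state, then*
$$P(J')\ge2\cdot4^kP(J). \tag{8}$$

Let the level be $j$, and let the left endpoints be $\Delta=2^{\lambda-j}$ apart. Since the last digits agree, $\lambda\ge D$. Let $a$ be a root that makes $J$ active. Let $b$ be the root that minimizes $r=\sup_{t\in J'}|t-b|$. Comparing factors, with the factor for $a$ treated separately, gives
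$$\sqrt{P(J')/P(J)}\ge2^{\lambda-2}\Big(\frac r{r+\Delta}\Big)^k.$$

If (8) fails and $D$ is large, then $r\le\Delta2^{-\lambda/(2k)}$. Hence $\Delta/2\le|a-b|\le2\Delta$, and the chain of $a,b$ starts with $\Delta/16<2^{-c_0}\le\Delta/2$.

Let $c$ be the last element of this chain with $c\le c_0+\lambda/(4k)$. Then $c\le j$ and $2\nu(c)>\lambda/(4k)$. Since $j-c\le\lambda$, the checkpoint $c$ is live at $j$.

Moreover, $r<2^{-c}\le\Delta/2$. The level-$c$ ancestors of $J$ and $J'$ are therefore active and distinct. Their hashes differ, which contradicts the equality of states. This proves (8). Applying (8) in both directions shows that distinct active cells of a level have distinct states.

**Step 4: A telescoping certificate.** Call a state active if it is the state of an active cell. Define $F_j(t)=p(t^J)$ if $\sigma_j(t)$ is the state of the active cell $J$. If $\sigma_j(t)$ is inactive, let $F_j(t)$ be the largest $P(J)$ over the active cells of levels $j+1,\dots,e$ whose states can be reached from $\sigma_j(t)$ by appending digits. If there are none, let $F_j(t)=0$. Thus $F_0=p$, and $F_e$ vanishes on inactive states.

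Let $E_j(t)$ indicate that $\sigma_{j-1}(t)$ belongs to an active cell whose child selected by $t_j$ is inactive. We claim that
$$p\succeq F_e+\tfrac12\sum_{j\le e}4^{-kj}E_j. \tag{9}$$

Fix the value of $(\sigma_{j-1},t_j)$. Then $F_{j-1}-F_j$ is a polynomial in $y_j$, and there are three cases.

- If $\sigma_{j-1}$ is inactive, its Bernstein coefficients are nonnegative by the definition of $F_{j-1}$.
- If $\sigma_{j-1}$ and the selected child are both active, the polynomial is zero.
- Suppose $E_j=1$, with inactive child $J'$. Either $F_j=0$, or the coefficients of $F_j$ are at most $P(J)$ for an active cell $J$ that shares its state with $J'$ or a descendant of $J'$. By (8), $P(J)\le4^{-k}P(J')/2$. The coefficients of the difference are therefore at least $4^{-kj}/2$.

Summing over $j$ proves (9), with scalar members only.

Suppose in addition that the roots are at least $2^{3-e}$ apart. On an active cell of level $e$, the polynomial $p$ is then one squared affine factor times a polynomial with nonnegative Bernstein coefficients. So $F_e$ is certified by the members $\psi\otimes y_e$, where $\psi$ is a scalar member of level $e$. The total size remains $\tilde O(nx)$. Taking $x=e=n+4$ proves the lemma for $k\ge4$.

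**Step 5: Three roots.** Name the roots $a,a',b$, with $a,a'$ the closest pair. Let $x_0=\lceil\sqrt n\rceil$ and $x=4x_0$. Let $c$ and $c'$ be the least multiples of $x_0$ such that
$$\delta:=2^{-c}\le|a-b|/8,\qquad\delta':=2^{-c'}\le|a-a'|/8.$$
If $c'\le c+2x_0$, Step 4 with $e=c'$ certifies $p$ with $\tilde O(n^{3/2})$ members. Assume from now on that $c'\ge c+3x_0$.

Choose the shift $\varsigma$ so that $a$ and $b$ are at least $\delta/6$ from the endpoints of their level-$c$ cells. This is possible because each of them rules out at most one shift. Note that $|a-a'|\le\delta/16$.

Apply Step 4 to $G=(t-a)^2(t-a')^2$ with $e=c'$, and call the terminal function $G_1$. Apply it also to $(t-b)^2$ with $e=2n$. The second application has no checkpoints, so it can use the zero hash and needs only $O(n)$ members.

The *window hash* of $t$ is the value of $h$ on the last $x$ of the first $c$ digits, with the other digits set to zero. Here $h$ is the hash used for $G$. These digits differ for $a$ and $b$, so we may choose $h$ to distinguish them. Let $\chi(t)$ indicate that $t$ has the window hash of $a$, and put $X=[t]_c-[a]_c$. We prove that
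$$G\succeq G_1+n^{-1}\delta^4(1-\chi+X^2), \tag{10}$$
$$(t-b)^2+2^{-n}\succeq n^{-1}\delta^2\chi. \tag{11}$$

Consider either application, with $r=a$ or $r=b$ respectively. Let $S_j=E_1+\dots+E_j$, and let $N_j$ indicate that $\sigma_j$ is inactive. Let $W_j$ indicate that $\sigma_j$ belongs to an active cell whose first $\min(j,c)$ digits are not those of $r$.

By the choice of shift, $W_{c+5}=0$. The following inequalities hold pointwise between functions of $(\sigma_{j-1},t_j)$, the last one for $j\le c$:
$$N_j\le N_{j-1}+E_j,\qquad W_{j-1}\le W_j+E_j,\qquad\mathbb 1[t_j\ne r_j]\le N_{j-1}+E_j+W_j.$$
Hence $N_j\preceq S_j$, $\ N_c+W_c\preceq S_{c+5}$, and $\mathbb 1[t_j\ne r_j]\preceq S_{c+5}$ for $j\le c$.

Compute the window hash digit by digit. Add to the dictionary the indicators of a partial hash value together with the next digit. This takes $\tilde O(x)$ members for each $(h,c)$. The partial hashes of $t$ and $r$ can start to differ only at a digit where $t$ and $r$ differ. Telescoping gives
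$$\mathbb 1[\text{the window hashes of }t\text{ and }r\text{ differ}]\preceq xS_{c+5}.$$

For $r=b$, the terminal function has Bernstein coefficients $O(4^{-2n})$, so (9) gives (11). For each $c$, this uses $\tilde O(n)$ scalar members. For $r=a$, (9) gives $\delta^4(1-\chi)\preceq Cx(G-G_1)$.

It remains to bound $X^2$. Let $\hat X_j\in\{-3,\dots,4\}$ be the residue of $[t]_j-[a]_j$ modulo $8$. For $j\le c$, put
$$\epsilon_j=2\hat X_{j-1}+t_j-a_j-\hat X_j,\qquad s_j(t)=\sum_{j<i\le c}t_i2^{j-i},\qquad Z_j=2^{c-j}\big(\hat X_j+s_j(t)-s_j(a)\big),$$
where $a_j$ now denotes the $j$th digit of $a$. Then $Z_0=X$, $Z_c=\hat X_c$ and $Z_{j-1}-Z_j=2^{c-j}\epsilon_j$.

The bounded quantity $\epsilon_j$ depends only on the last four of the first $j$ digits. It vanishes unless $N_{j-1}+E_j=1$, because active cells of level $j\le c$ have index within one of $[a]_j$.

Given those four digits, $Z_{j-1}^2-Z_j^2$ is affine in $s_j(t)\in[0,1]$ and is $O(4^{c-j})$. Add the indicators of the four digits, multiplied by $s_j$ or by $1-s_j$. This takes $O(n)$ members for each $c$, and it gives
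$$Z_{j-1}^2-Z_j^2\preceq C4^{c-j}\,\mathbb 1[\epsilon_j\ne0]\preceq C4^{c-j}S_j.$$
Also, $\hat X_c^2\preceq16(N_c+W_c)$. Summing gives $X^2\preceq C\sum_{j\le c+5}4^{c-j}E_j$. By (9), $\delta^4X^2\preceq C(G-G_1)$. This proves (10), with $\tilde O(n^{3/2})$ scalar members in total.

**Step 6: Combining the two scales.** Multiply (10) by $(t-b)^2$, using members $\psi\otimes t$. Multiply (11) by $X^2$, using members $\psi\otimes[t]_c$. Each operation needs $\tilde O(n^{3/2})$ members, since $c$ takes $O(\sqrt n)$ values. Adding the Bernstein basis in $\delta[t]_c$ gives $\delta^2X^2\preceq1$. We obtain
$$p+2^{-n}\succeq(t-b)^2G_1+n^{-1}\delta^4(1-\chi)(t-b)^2+n^{-2}\delta^6\chi X^2. \tag{12}$$

Let $B=2^{x_0+7}$. Add the members $\psi\otimes f$, where
$$f\in\{t,\ y_{c'},\ [t]_c,\ y_{c'}\pm B[t]_c\},$$
and $\psi$ is the indicator of a value of $\sigma_{c'}$ and of the window hash, multiplied by Bernstein polynomials in $y_c$ and $y_{c'}$. There are $O(n)$ pairs $(c,c')$, and both hashes use the same $h$. So there are $\tilde O(n^{3/2})$ such members.

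We certify the right side of (12) separately for each value of $\sigma_{c'}$ and of the window hash. If $\sigma_{c'}$ is inactive, then $G_1=0$ and the remaining terms are squares of the permitted kind.

Otherwise $G_1=\delta'^2\xi^2R$. Here $\xi$ is $y_{c'}$ minus a constant, with $|\xi|\le2$. The factor $R$ is a quadratic in $y_{c'}$ with Bernstein coefficients between $0$ and $\bar R=2^{2x_0+8}\delta'^2$.

If $\chi=0$, the right side of (12) is $(t-b)^2(G_1+n^{-1}\delta^4)$. The second factor has nonnegative coefficients, because $\delta'\le2^{-3x_0}\delta$.

If $\chi=1$, write $t-b=\delta(X+w)$. Here $w$ is $y_c$ plus a constant, it has constant sign, and $7\le|w|\le2^{x_0+4}$. Put $M=n^{-2}\delta^4/(\bar R\delta'^2)$, which exceeds $B^2+4$. The right side of (12) equals
$$\delta^2\delta'^2\Big(R\,\big[\xi^2(X+w)^2+MX^2\big]+(\bar R-R)MX^2\Big).$$
Finally,
$$\xi^2(X+w)^2+MX^2=(w^2-1)\xi^2+(M-B^2+\xi^2)X^2+\sum_\pm\tfrac12\Big(1\pm\frac{w\xi}B\Big)(\xi\pm BX)^2.$$
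Each of the squares $\xi^2$, $X^2$ and $(\xi\pm BX)^2$ is thus multiplied by a polynomial in $(y_c,y_{c'})$ with nonnegative Bernstein coefficients. The added members certify the sum. $\square$

### Proof of Proposition 1

Index the levels by $t=0,\dots,T-1$. The curve in (1) becomes $w_\zeta=-((1-t/\zeta)_+^d)_t$, for $1\le\zeta\le T-1$.

*Test functions.* Let $Q_a$ have $\min(k,4)$ roots. Expand $Q_a^2=\sum_ic_iB_i$ in the cardinal B-splines of degree $d$, where $B_i$ has support $[i,i+d+1]$. By Marsden's identity ([dB01]), $c_i$ is the symmetric multiaffine form of $Q_a^2$ evaluated at $i+1,\dots,i+d$. It is therefore an average of products of an even number of factors of the form (knot $-$ root). Hence $c_i\ge0$ unless $-d<i<0$.

Put $S_a=\sum_{i=-2d}^dc_iB_i$. This spline equals $Q_a^2$ on $[-d,d+1]$, which contains the support of every $B_i$ with a negative coefficient. So $S_a\ge0$ everywhere. Since its support lies in $[-2d,2d+1]$,
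$$S_a(\zeta)=\sum_{t=-2d}^{2d+1}y_t(\zeta-t)_+^d,\qquad\sum_t|y_t|\le C,$$
and $y$ annihilates all polynomials of degree at most $d$.

Let $T'=\lfloor T/(4d+2)\rfloor$. For $0\le\sigma<T'$, put $b_\sigma=2d+(4d+2)\sigma$ and
$$f_{\sigma,a}(w)=-\sum_ty_tw_{b_\sigma+t}.$$
This linear function vanishes at every $\pi_q$, including $\pi_0$, and equals $\zeta^{-d}S_a(\zeta-b_\sigma)$ at $w_\zeta$. It is thus nonnegative on $V$, and $f_{\sigma,a}+C\varepsilon\ge0$ on $W$.

*Factorization.* We use the argument of [Yan91] and [GPT13]. Restrict the system to the affine hull of its feasible set, and restrict each block to its range at a relative interior point. The system is then strictly feasible. Conic duality gives $B_i\succeq0$ and $\beta\ge0$ with
$$f_{\sigma,a}(w)+C\varepsilon=\sum_i\langle M_i(w,\xi),B_i\rangle+\beta$$
at every feasible point.

For each $\zeta$, fix a feasible point whose $w$ is within $2\varepsilon$ of $w_\zeta$. Multiply by $\zeta^d$ and split into rank-one parts. This gives vectors in $\mathbb R^2$ with
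$$\Big|\sum_{i=1}^{4m+1}\langle u_i(\sigma,a),v_i(\zeta)\rangle^2-S_a(\zeta-b_\sigma)\Big|\le\varepsilon_1:=3C\varepsilon T^d\le3C\sqrt\varepsilon.$$

*No sharing.* Call term $i$ *large* for $\sigma$ if it exceeds $9\varepsilon_1$ for some $a$ and some $\zeta\in[b_\sigma,b_\sigma+1]$. On the segment of any other $\sigma'$, the spline vanishes and every term is at most $\varepsilon_1$.

If a term were large for three values of $\sigma$, its inner products would form a strictly diagonally dominant $3\times3$ matrix of rank at most two. This is impossible. Hence some $\sigma$ has at most $2(4m+1)/T'$ large terms.

Keep only those terms, and use the maps $v_i(b_\sigma+t)v_i(b_\sigma+t)^\top$ as the dictionary. Since $m\le TL^2\le\varepsilon^{-1/10}L^2$, the resulting error is $O((m+1)\sqrt\varepsilon)\le\varepsilon^{1/3}\le2^{-20n}$. $\square$

### Proof of Proposition 2

Consider the cone of polynomials of degree at most $d$ that are nonnegative on $[0,1]$. Its extreme rays are generated by polynomials of degree $d$ with all roots in $[0,1]$ ([KS53]). These have the form $\omega Q_a^2$, where $\omega\in\{1,t,1-t,t(1-t)\}$ and $Q_a$ has $k$ or $k-1$ roots.

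Multiply the dictionary by each $\omega$, and add the functions $1$ and $1-\omega$. A polynomial $p$ of degree at most $d$ with $0\le p\le1$ is a nonnegative combination of at most $d+1$ generators. The coefficients are bounded, because each generator has leading coefficient $\pm1$ and hence supremum at least $c$. The enlarged dictionary therefore certifies $p+C2^{-n}$.

Use it in system (13) of Appendix B, which has size $O(Tm)$. Point evaluations are feasible choices of $\lambda_\sigma$, so (1) gives $V\subseteq W$.

For the other direction, let $\|y\|_1\le1$ and $\vartheta=\min_{w\in V}\langle y,w\rangle$. Since $V\subseteq[-1,0]^T$, the polynomial $p_\sigma=\langle y,\Gamma_\sigma\rangle-\vartheta$ takes values in $[0,1]$. Its certificate gives $\lambda_\sigma(p_\sigma)\ge-C2^{-n}\lambda_\sigma(1)$. Summing gives $\langle y,w\rangle\ge\vartheta-C2^{-n}$ on $W$. By separation, every point of $W$ is within $C2^{-n}$ of $V$. $\square$

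## Appendix B: Optimization problem

For $\sigma=2,\dots,T-1$, parametrize $1/s$ affinely by $[0,1]$ as $s$ runs over $[z_\sigma,z_{\sigma+1}]$. Then $w_s$ becomes a vector $\Gamma_\sigma$ of polynomials of degree at most $d$.

Let $A_i$ be the members of the enlarged dictionary in the proof of Proposition 2. Let $\mathcal F$ be the finite-dimensional space spanned by their entries and by the polynomials of degree at most $d$. The variables are $w$, scalars $\alpha_q$, and linear functionals $\lambda_\sigma$ on $\mathcal F$, applied entrywise. The system is
$$\begin{gathered}w=\sum_q\alpha_q\pi_q+\sum_\sigma\lambda_\sigma(\Gamma_\sigma),\qquad\sum_q\alpha_q+\sum_\sigma\lambda_\sigma(1)=1,\\\alpha_q\ge0,\qquad\lambda_\sigma(A_i)\succeq0\quad\text{for all }q,\sigma,i.\end{gathered} \tag{13}$$

For the optimality test, $q$ runs from $1$ to $d$. One minimizes $\theta$ subject to (13) and $\langle p_j-p_i,w\rangle\le\theta$ for $j\ne i$. For the efficiency test, $q$ runs from $0$ to $d$, and $-w$ supplies the marginal utilities in the first-order conditions.
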